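# Scheduling the Penalty in Gradient-based DAG Learning Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based methods learn a directed acyclic graph by solving a sequence of penalized problems with warm starts. For a linear model on two nodes with equal noise variances, Deng, Bello, Aragam and Ravikumar gave a schedule of penalty coefficients that leads to the global minimum of the population loss. We prove that on $d$ nodes it is NP-hard to decide whether such a schedule exists. It is even NP-hard to distinguish models that some schedule recovers exactly from models on which every schedule reverses a constant fraction of the edges. The hard models have equal noise variances, bounded degree and nearly isotropic covariance, and their global minimizers can be computed in polynomial time.

## 1 Introduction

Following Zheng et al. (2018), the graph of a linear structural equation model (SEM) is often estimated by solving

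$$\min_W f(W)\quad\text{subject to}\quad h(W)=0. \tag{1}$$

Here $f$ is a loss, and $h$ is a smooth function that vanishes exactly on the weighted adjacency matrices of directed acyclic graphs (DAGs). The constraint is usually brought in gradually. One fixes a *schedule* $\mu_0>\mu_1>\cdots$ and applies a first-order method to

$$g_{\mu_k}(W):=\mu_k f(W)+h(W), \tag{2}$$

starting each problem at the solution of the previous one (Bello et al., 2022).

Deng et al. (2023) proved the first global guarantee for this homotopy. They consider two nodes, equal noise variances and the population least squares loss. Although $g_\mu$ has a spurious local minimum for small $\mu$, they give a closed-form schedule under which gradient flow reaches the global minimum from every initialization. They leave higher dimensions open. A full extension would describe the models on which the homotopy can be made to work and supply a schedule for each. This raises two questions:

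- (i) *How much of the outcome is decided by the schedule?*
- (ii) *Can one efficiently recognize the models that admit a good schedule?*

We answer (i) by showing that a schedule can write $\Omega(d)$ freely chosen bits into the iterate. Each weak edge undergoes the bifurcation of the bivariate problem at a value of $\mu$ set by its weight. In a suitable triangle, the direction taken by one edge records whether the schedule stopped between two nearby bifurcations.

The answer to (ii) is then negative, unless P = NP. Still weaker edges bifurcate later and test the stored bits against the clauses of a formula. Afterwards, long cycles erase the bits but leave the results of the tests in place. The path reaches the global minimum only if every test was passed.

**Remark 1.** This hardness is not inherited from the NP-hardness of DAG learning (Chickering, 1996). With equal noise variances, the population problem (1) is solvable in polynomial time (Ghoshal and Honorio, 2018; Chen et al., 2019). Our lower bound holds even when the global minimizer is given as part of the input.

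### 1.1 Our Contributions

1. From a Boolean formula we build a linear SEM, and from each truth assignment we build a schedule. The homotopy reaches the global minimum if and only if the assignment satisfies the formula (Theorem 1(i)).
2. We control *all* schedules on this model, including arbitrarily slow ones and those with arbitrarily large jumps (Theorem 1(ii)). This gives NP-hardness with a gap of $\Omega(d)$ reversed edges (Corollary 1).
3. We show that refining a schedule can be harmful: a successful schedule may fail after one value is inserted (Corollary 2).

The same models work for the polynomial, exponential and log-determinant acyclicity functions.

### 1.2 Related Work

**Guarantees for continuous DAG learning.** The closest work is Deng et al. (2023). We study their algorithm, and our analysis of a single edge adapts their idea of trapping the flow in an invariant region. Wei et al. (2020) characterize local optimality, and Lemma 7 is in the spirit of their KKT conditions. Ng et al. (2022) study convergence to feasibility. Ng et al. (2024) give examples with unequal variances in which the global minimizer itself is wrong. Rey et al. (2026) obtain a benign population landscape for a different formulation with non-negative weights. Wu et al. (2026) exhibit symmetric configurations on which $h$ cannot choose an edge to delete, and compute the selection time on an isolated cycle. They use conserved differences of squared weights, as Du et al. (2018) do for neural networks, and we use this device in Lemmas 5 and 6. To our knowledge, no hardness result for the schedule in (2) was known.

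**Schedules and path-following methods.** Blum et al. (2021) study how to learn cooling schedules for simulated annealing. Goldberg et al. (2013) prove that the outputs of homotopy methods for equilibria are PSPACE-complete to compute. Disser and Skutella (2015) show that the path of the simplex method can encode NP-hard problems, although linear programming is tractable. Our result has a similar flavor, but the nondeterminism comes from the user's schedule. The orientation problem in Section 4.1 is a variant of the constraint graphs of Hearn and Demaine (2009).

## 2 Preliminaries

**The model.** Let $X=W_*^\top X+N$, where $W_*\in\mathbb R^{d\times d}$ is acyclic, $\mathbb E[N]=0$ and $\mathrm{Cov}[N]=I$. The covariance $\Sigma$ of $X$ has inverse $\Theta=(I-W_*)(I-W_*)^\top$. An *arc* is any ordered pair $i\to j$ with $i\ne j$. An *edge* is an arc with $(W_*)_{ij}\neq0$.

**The population least squares.** We optimize over matrices with zero diagonal and take

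$$f(W)=\tfrac12\,\mathbb E\|X-W^\top X\|_2^2,\qquad \partial_{ij}f=(\Sigma W-\Sigma)_{ij}.$$

The unique global minimizer of (1) is $W_*$ (Loh and Bühlmann, 2014, Theorem 7). The unconstrained minimizer $W^\circ$ of $f$ has entries $W^\circ_{ij}=-\Theta_{ij}/\Theta_{jj}$. It is the point of the homotopy at $\mu=\infty$.

**The non-convex function $h$.** Fix any one of

$$\mathrm{Tr}\big((I+\tfrac1dW\circ W)^d\big)-d,\qquad \mathrm{Tr}\,e^{W\circ W}-d,\qquad -\log\det(I-W\circ W).$$

These are due to Yu et al. (2019), Zheng et al. (2018) and Bello et al. (2022), respectively. The last is restricted to matrices for which $W\circ W$ has spectral radius below one. Each has the form $\sum_{k\ge2}c_k\mathrm{Tr}((W\circ W)^k)$, where $0\le kc_k\le 2c_2$, $c_k>0$ for $k\le d$, and $\kappa:=4c_2\in[1,2]$.

For a walk $P$, let $\Pi(P)$ be the product of $W_e^2$ over its arcs. Then

$$\partial_{ij}h=\kappa W_{ij}\,(W_{ji}^2+R_{ij}), \tag{3}$$

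where $R_{ij}$ sums $\Pi(P)$, with coefficients in $[0,1]$, over the walks from $j$ to $i$ with at least two arcs.

## 3 The Homotopy-Based Approach and the Hardness of Its Schedule

A *schedule* is any strictly decreasing sequence $\mu_k\to0$.

> **Algorithm 1** (the homotopy of Deng et al., 2023, with a general schedule).
> Given an initial matrix and a schedule, for $k=0,1,\dots$ follow $\dot W=-\nabla g_{\mu_k}(W)$ from the current matrix, and let $W_{\mu_k}$ be the limit.

Each limit exists because $g_\mu$ is analytic with compact sublevel sets, and bounded trajectories of analytic gradient flows converge (Łojasiewicz, 1984).

A schedule *succeeds* if $W_{\mu_k}\to W_*$ from every initialization. A run *reverses* the edge $i\to j$ if $\liminf_k|(W_{\mu_k})_{ji}|>0$. A *formula* is a CNF whose clauses have one to three literals on distinct variables, and in which each variable occurs in at most five clauses.

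**Theorem 1.** *There are a constant $c$ and a polynomial-time algorithm with the following property. Given a formula $\varphi$ on $n\ge c$ variables, it outputs a rational acyclic $W_*$ on $d=\Theta(n)$ nodes, with maximum degree at most $29$ and nonzero weights of magnitude in $[d^{-c},d^{-1}]$, such that:*

*(i) From any assignment $\alpha$, one can compute in polynomial time a list $1/27=\mu_0>\dots>\mu_K$ with $K=O(d)$. For every schedule beginning with this list and every initialization,*
$$\lim_{k\to\infty}W_{\mu_k}=W_*\iff\alpha\text{ satisfies }\varphi .$$

*(ii) Suppose that every assignment violates at least $u$ clauses. Then every schedule reverses at least $u/5$ edges when started at $W^\circ$. If $\mu_0\ge1/27$, it does so from every initialization.*

The proof is in Section 5. The value $1/27$ is the starting coefficient of the practical algorithm of Deng et al. (2023). The bounds on degree and weights imply that the condition number of $\Sigma$ tends to one.

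Feige (1998, Proposition 2.1.2) proved the following for some $\gamma_0>0$. For 3-CNF formulas in which each variable occurs in exactly five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\gamma_0$ fraction of the clauses. Combining this with Theorem 1 gives:

**Corollary 1.** *There is $\gamma>0$ such that, given $W_*$, it is NP-hard to distinguish between the following cases:*

- *Some schedule with $\mu_0=1/27$ succeeds.*
- *Every schedule reverses at least $\gamma d$ edges from $W^\circ$, and from every initialization if $\mu_0\ge 1/27$.*

Thus, unless P = NP, any efficiently checkable sufficient condition for the existence of a successful schedule misses some models that have one. The next consequence needs no complexity assumption.

**Corollary 2.** *There are a model and a successful schedule such that inserting one suitable value makes the schedule fail, and so does deleting one suitable value.*

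**Remark 2.** These are worst-case statements about exact gradient flow on the unregularized population loss, which is the setting of the bivariate theorem. The constant $c$ is large, and we have not optimized it.

## 4 A Detailed Analysis of the Evolution of the Edges

This section builds the model and describes its parts. The lemmas are proved in Appendix A. Put

$$\eta=1/d,\qquad \tau=\eta^3,\qquad\sigma=\eta^4,\qquad\varepsilon=\eta^M,$$

where $M$ is a large absolute constant. The notation $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $d\to\infty$. The notation $\tilde O(\cdot)$ hides a power of $d$ whose exponent does not depend on $M$. We choose $M$ last, so that every term $\tilde O(\sqrt\varepsilon)$ is smaller than each fixed power of $\eta$ that we use.

### 4.1 The model

**An orientation problem.** Form a bipartite graph whose edges we call *wires*. Its left nodes are the clauses and variables of $\varphi$, and its right nodes are the $2n$ literals. Wire each literal to its variable and to the clauses that contain it. Each node $v$ has a demand $n_v$, and a coefficient $c_{vk}$ for each neighbor $k$:

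- For a clause or a variable, $n_v=1$ and $c_{vk}=1$.
- For a literal, $n_v$ is the number of clauses containing it. We set $c_{vk}=1$ if $k$ is a clause and $c_{vk}=5$ if $k$ is its variable.

Suppose that some or all wires are oriented. Call $v$ *served* if the coefficients $c_{vk}$ of the wires pointing to $v$ sum to at least $n_v$.

Finally, wire each of these nodes $v$ to a new *dummy* node $v'$ on the opposite side. Define $c_{vv'}\in[-\frac{11}2,-\frac12]$ by

$$\textstyle\sum_k c_{vk}=n_v-\frac12, \tag{4}$$

where the sum includes $v'$. Dummies have no demand, and their wires are ignored in deciding whether a node is served.

**The SEM.** We set $W_*=\varepsilon B$, where $B$ has the following edges.

*Wires.* Number all wires $r=1,\dots,\bar r$, and put $\lambda_r=\eta(1-\sigma)^{7(r-1)}$. For wire $r$, with left end $s$ and right end $t$, add a directed path from $s$ to $t$ through five new nodes. Its six *heavy* edges have weights $6,5,4,3,2,1$, in this order. With $p$ the middle node of the path, add three more edges:

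| Name | Edge | Weight |
|---|---|---|
| clock | $s\to p$ | $(1-\sigma)\lambda_r$ |
| switch | $s\to t$ | $(1-\sigma)^6\lambda_r$ |
| reference | $p\to t$ | $(1-\tau)\lambda_r$ |

Since $\bar r\le d$, these three weights are $(1-o(1))\eta$.

*Probes.* Each clause, variable or literal $v$ gets a new node $\hat v$.

- If $v$ is on the right, add a *check* $v\to\hat v$ of weight $\eta^6$. For each $k$ wired to $v$, add a *link* $k\to\hat v$ of weight $c_{vk}\eta^{11}$.
- If $v$ is on the left, add a check $\hat v\to v$ of weight $\eta^6$ and links $\hat v\to k$ of weights $-c_{vk}\eta^{11}$.

*Sentinels.* For each $J\in\{2,7\}$, add $n$ isolated copies of the chain $1\to2\to3$ with weights $B_{12}=\eta^{J+2}/4$ and $B_{23}=\eta^{J+1}$. These are the *$J$-sentinels*.

Outside the sentinels, a topological order is: left probes, left nodes, path interiors, right nodes, right probes. A node has at most seven wires, and each contributes at most four edges at that node. With the check, the degree is at most $29$. The bounds on $d$ and on the weights in Theorem 1 are immediate.

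The heavy, check and sentinel edges form the *backbone*. For every other edge $i\to j$, the backbone contains a directed path from $i$ to $j$. Heavy and sentinel edges lie in no triangle of the underlying undirected graph.

### 4.2 A single edge

Write
$$A=B+B^\top,\qquad U=W/\varepsilon,\qquad \mu=\kappa\varepsilon^2m,\qquad m=\rho^2/4 .$$
A *stage* is one gradient flow in Algorithm 1, and a *stop* is its limit. We call $\rho$ their *level*, and we count $W^\circ$ as a stop of level $\infty$. A stage or stop is *early* if $\rho\ge\eta^{10}$. In each stage we rescale time so that $\dot W=-\nabla g_\mu/\mu$.

For an arc $i\to j$ with $a:=A_{ij}\ge\eta^{10}$, put
$$x=U_{ij},\quad y=U_{ji},\quad S=x+y,\quad\delta=x-y,\quad Q=\frac{xy}m=\frac{S^2-\delta^2}{\rho^2}.$$

**Lemma 1.**

*(a) For $\mu\ge1/27$, the function $g_\mu$ has a unique stationary point.*

*(b) Throughout any run from $W^\circ$, we have $|U_{ij}|\le|A_{ij}|+O(\varepsilon)$, and $U_{ij}\ge0$ whenever $A_{ij}>0$. Entries between different connected components remain zero.*

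*(c) In the early stages of such a run,*
$$\dot x=a-x-xy^2/m+\tilde O(\varepsilon),\qquad \dot y=a-y-yx^2/m+\tilde O(\varepsilon).$$
*Writing $\beta$ for the difference of the two error terms, we have*
$$\dot S=2a-(1+Q)S+\tilde O(\varepsilon),\qquad\dot\delta=(Q-1)\delta+\beta, \tag{5}$$
$$\beta=\varepsilon\sum_k\big(A_{jk}U_{ki}-A_{ik}U_{kj}\big)+\tilde O(\varepsilon^2). \tag{6}$$
*The sum runs over the common neighbors of $i$ and $j$. If there are none, then $\beta=O(\varepsilon^2)$.*

By (a), it suffices to consider runs from $W^\circ$, and we do so from now on. We call $\beta$ the *bias* of the arc.

Without its error terms, (5) has a pitchfork bifurcation at $\rho=a$. Say that $i\to j$ is *settled* at a stop if
$$\delta>0,\qquad S=a+\tilde O(\varepsilon),\qquad Q=1+\tilde O(\varepsilon).$$
In that case $\delta^2=a^2-\rho^2+\tilde O(\varepsilon)$. If also $\rho=o(a)$, then $x=(1+o(1))a$ and $y=(1+o(1))m/a$.

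**Lemma 2.**

*(a) At an early stop with $a\le(1-\sigma)\rho$, the numbers $\delta$ and $\beta$ have the same sign, and $|\beta|\le|\delta|=\tilde O(\varepsilon)$.*

*(b) Consider an early stage with $\rho\le(1-\sigma)a$. Let $\Gamma=(a/\rho)^{2/3}$ and $0<\delta_0\le\sqrt\varepsilon$. Suppose that $\delta\ge\delta_0$ at some time, and that*
$$\beta>-\tfrac12(\Gamma-1)\delta_0$$
*for the rest of the stage. Then $\delta\ge\delta_0$ for the rest of this stage and throughout all later early stages, and $i\to j$ is settled at their stops. The condition on $\beta$ holds automatically if $\delta_0=\sqrt\varepsilon$.*

### 4.3 Switches, checks and sentinels

A switch records whether the schedule made one particular stop.

**Lemma 3.** *Let wire $r$ have left end $s$ and right end $t$.*

*(a) If $\lambda_r,\ (1-\sigma)^2\lambda_r,\ \lambda_{r+1}$ are consecutive levels, then $s\to t$ is settled at level $\lambda_{r+1}$ and at all later early stops.*

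*(b) If $\lambda_r,\ \lambda_{r+1}$ are consecutive levels, then the same holds for $t\to s$.*

A check reads the switches at its node.

**Lemma 4.** *In every early stage, the bias of the check at $v$, taken in its true direction, is*
$$\beta=\varepsilon\eta^{12}\Big(\sum_k c_{vk}\frac{U_{kv}}\eta-n_v+\frac12+o(1)\Big),$$
*where $k$ runs over the nodes wired to $v$, including the dummy.*

A sentinel punishes a schedule that jumps over a prescribed window.

**Lemma 5.** *Consider a $J$-sentinel.*

*(a) If $\eta^J,\eta^{J+2},\eta^{J+3}$ are consecutive levels, then $1\to2$ and $2\to3$ are settled at level $\eta^{J+3}$.*

*(b) If no level lies in $(\eta^{J+3},\eta^J)$, then the edge $1\to2$ is reversed.*

### 4.4 The tail of the schedule

For very small $\mu$, long cycles matter and (5) no longer applies. The next two lemmas cover this regime.

**Lemma 6.** *Let $E$ be a set of arcs and let $a=\min_{e\in E}A_e$. Suppose that all arcs of $E$ are settled at an early stop of level at most $4\eta a$. Let $Z$ be a set of arcs, disjoint from $E$, such that:*

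- *every directed cycle of arcs that meets $E$ also meets $Z$;*
- *every $z\in Z$ is the reverse of an arc of $E$ or has $|A_z|\le\eta a$.*

*Then $U_e\ge A_e/2$ for all $e\in E$ at all later times, however the schedule continues.*

We use this lemma in two ways. First, $E$ can be the set of heavy edges, with $Z$ all other arcs. Second, $E$ can be a single direction of a check or sentinel edge. In that case $Z$ consists of all other arcs into or out of the probe, or the relevant end node of the chain.

**Lemma 7.** *If $\liminf_k|(W_{\mu_k})_e|>0$ for every backbone edge $e$, then $W_{\mu_k}\to W_*$.*

In particular, a correct backbone eventually repairs every switch that was set against its true direction.

## 5 Convergence Analysis: From Formulas to Schedules

### 5.1 Prescribed schedules

Fix an orientation of all wires in which each dummy wire points to its dummy. After $\mu_0=1/27$, use the levels

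$$\lambda_1,\ [(1-\sigma)^2\lambda_1],\ \lambda_2,\ \dots,\ \lambda_{\bar r},\ [(1-\sigma)^2\lambda_{\bar r}],\ \lambda_{\bar r+1},\ \eta^2,\ \eta^4,\ \eta^5,\ \eta^7,\ \eta^9,\ \eta^{10}. \tag{7}$$

The $r$-th bracketed level is included exactly when wire $r$ points to the right.

**Proof of Theorem 1(i).** We first show that any continuation of (7) converges to $W_*$ if and only if every node is served.

*Heavy edges.* Let $i\to j$ be heavy. We have $\Theta_{ii}=1+\varepsilon^2\sum_kB_{ik}^2$. The weights decrease along each heavy path, and no heavy edge leaves a right node, so $\Theta_{ii}-\Theta_{jj}\ge(1-o(1))\varepsilon^2$. Hence at $W^\circ$,
$$\delta=-\frac{\Theta_{ij}}{\varepsilon}\Big(\frac1{\Theta_{jj}}-\frac1{\Theta_{ii}}\Big)\ge(1-o(1))\varepsilon^2 .$$

At $W=W_{\mu_0}$, the off-diagonal part of $\Sigma(W-W^\circ)$ equals $-27\nabla h(W)$. By (3) and Lemma 1(b),
$$W_{ij}-W^\circ_{ij}=-27\kappa\varepsilon^3A_{ij}^3+O(\varepsilon^4).$$
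The leading term is symmetric in $i$ and $j$, so $\delta\ge\varepsilon^2/2$ at this stop. In the next stage, $\Gamma\ge\eta^{-2/3}$ and $\beta=O(\varepsilon^2)$. By Lemma 2(b), all heavy edges are settled at every later early stop.

*Switches and sentinels.* By Lemma 3, at level $\eta^5$ each switch is settled in the direction of its wire. At this stop, $U_{kv}/\eta$ is therefore $1+o(1)$ if the wire between $k$ and $v$ points to $v$, and $o(1)$ otherwise. By Lemma 5(a), the edges of the $J$-sentinels are settled at level $\eta^{J+3}$.

*Checks.* Consider the check at $v$ at level $\eta^5$. By Lemmas 4 and 2(a), $\delta\ge\varepsilon\eta^{12}/3$ if $v$ is served, and $\delta\le-\varepsilon\eta^{12}/3$ otherwise. In the next stage, $\Gamma=\eta^{-2/3}$ and $\beta=O(\varepsilon\eta^{12})$. By Lemma 2(b), at level $\eta^7$ the check is settled in its true direction if $v$ is served, and in the opposite direction otherwise.

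*The limit.* If some node is not served, Lemma 6 shows that its check is reversed. If all nodes are served, Lemma 6 keeps the whole backbone away from zero, and Lemma 7 gives $W_{\mu_k}\to W_*$.

Now let $\alpha$ be an assignment. For a true literal, point the wire from its variable to the literal, and point its clause wires to the clauses. For a false literal, use the opposite directions. Every variable and every literal is then served, and a clause is served exactly when $\alpha$ satisfies it. The list (7) for this orientation proves (i). ∎

**Proof of Corollary 2.** Take the list for a satisfying assignment, with any continuation. Each variable has exactly one wire pointing to it. Inserting the bracketed level of that wire leaves the variable unserved, so the schedule fails. Deleting the level $\eta^4$ causes failure by Lemma 5(b). ∎

### 5.2 Arbitrary schedules

**Proof of Theorem 1(ii).** If the schedule has no level in $(\eta^5,\eta^2)$, or none in $(\eta^{10},\eta^7)$, then Lemma 5(b) gives $n\ge u/5$ reversed edges. Otherwise, fix one stop in each window. Call the stages between these two stops the *test period*. All of them are early.

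*The run defines a partial orientation.* Consider a switch at a level $\rho\le\eta^2$. If $x,y\ge\eta^{5/3}$, then $xy^2/m$ and $yx^2/m$ are at least $4\eta$, so $\dot x,\dot y<0$. Therefore $\min(x,y)\le\eta^{5/3}$ at the first stop and throughout the test period.

If $x\ge2\eta^{5/3}$ at some time, then $\delta\ge\sqrt\varepsilon$. By Lemma 2(b), $\delta$ then stays positive, so $y\le\eta^{5/3}$ for the rest of the period. The same holds with $x$ and $y$ exchanged.

Say that the wire between $k$ and $v$ points to $v$ if $U_{kv}\ge2\eta^{5/3}$ at some time of the test period. We have shown that each wire points to at most one of its ends.

*Unserved nodes have reversed checks.* Let $v$ be unserved. In Lemma 4, the non-dummy terms of the sum total at most $n_v-1+o(1)$, and the dummy term is non-positive. So $\beta\le-\varepsilon\eta^{12}/3$ throughout the test period.

By Lemma 2(a), $\delta<0$ at the first stop. By (5), $\delta$ stays negative within each stage, and it cannot vanish at a stop because $\beta\neq0$. In the last stage of the period, apply Lemma 2(b) to the reverse arc, with $\delta_0$ the smaller of $\sqrt\varepsilon$ and the initial value of $|\delta|$. The reverse arc is settled at a level below $\eta^7$. By Lemma 6, the check is reversed.

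*Many nodes are unserved.* A served variable has at most one wire pointing to one of its two literals. Make that literal true, and assign all remaining variables arbitrarily.

Suppose that a clause is served by the wire from a literal $\ell$, and that $\ell$ and its variable are served. The clause wires supply at most $n_\ell-1$ to $\ell$, so the wire from the variable points to $\ell$. Hence $\ell$ is true.

Every violated clause can thus be charged to an unserved node: itself, one of its literals, or one of its variables. No node is charged more than five times, so at least $u/5$ nodes are unserved. ∎

## A Technical Proofs

To show that a region is invariant, we check that the vector field points strictly inward on each of its faces.

### A.1 Proof of Lemma 1

The absolute row and column sums of $B$ are $O(1)$. Hence $\Sigma=I+\varepsilon A+\varepsilon^2C$, where $C$ is symmetric with absolute row sums $O(1)$.

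(a) We always have $\langle W,\nabla h\rangle\ge0$. A stationary point therefore satisfies $\langle W,\Sigma W\rangle\le\langle W,\Sigma-I\rangle$, which gives $\|W\|_F=\tilde O(\varepsilon)$. On a ball of this radius, $\|\nabla^2h\|=\tilde O(\varepsilon^2)$ and $\mu\nabla^2f\succeq I/54$. So $g_\mu$ is strictly convex there.

(b) By (3), the flow is exactly
$$\dot U_{ij}=A_{ij}-U_{ij}-\frac{U_{ij}}m\big(U_{ji}^2+\varepsilon^{-2}R_{ij}\big)+\varepsilon(C-AU)_{ij}-\varepsilon^2(CU)_{ij}. \tag{8}$$
While all entries of $U$ are at most $7$ in magnitude, the last two terms total less than $K_0\varepsilon$ in magnitude, for an absolute constant $K_0$. The penalty term always pushes $U_{ij}$ toward zero. Hence, for every $\mu$, the box defined by $|U_{ij}|\le|A_{ij}|+K_0\varepsilon$, with $U_{ij}\ge0$ where $A_{ij}>0$, is invariant. After enlarging $K_0$, it contains $W^\circ/\varepsilon=A+O(\varepsilon)$.

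The matrices that are block diagonal along the connected components form an invariant subspace, and this subspace contains $W^\circ$.

(c) In the box, $W\circ W$ has row and column sums $O(\varepsilon^2)$. Thus $R_{ij}=O(\varepsilon^4)$, and walks with three or more arcs contribute $O(\varepsilon^6)$. In an early stage, the term of (8) containing $R_{ij}$ is therefore $\tilde O(\varepsilon^2)$. This gives the equations for $x$ and $y$, and (5) follows.

The term $\varepsilon C_{ij}$ cancels in $\beta$. If $k$ is adjacent to only one of $i,j$, its contribution to $(AU)_{ji}-(AU)_{ij}$ is $O(\varepsilon)$ by (b). This proves (6).

If $i$ and $j$ have no common neighbor, every two-arc walk between them uses an entry of $W$ of size $O(\varepsilon^2)$. Then $R_{ij}$ and $R_{ji}$ are $O(\varepsilon^6)$, and they contribute $\tilde O(\varepsilon^4)$ to $\beta$. All other terms of $\beta$ are $O(\varepsilon^2)$. ∎

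### A.2 Proof of Lemma 2

(a) Since $S\ge\rho\sqrt Q$, stationarity gives $2a+\tilde O(\varepsilon)=(1+Q)S\ge2\rho Q$. So $0\le Q\le1-\sigma/2$, and the claim follows from $\delta=\beta/(1-Q)$.

(b) Choose $a'=a-\tilde O(\varepsilon)$ such that, in all early stages,
$$\dot S\ge2a'-S-S^3/\rho^2 .$$
The stage starts at a stationary point of a higher level, so initially $S+S^3/\rho^2\ge2a'$. The differential inequality preserves this bound. As $a'\ge\rho$, it forces $S\ge\rho$, and hence $(S/\rho)^3\ge a'/\rho$. Throughout the stage, therefore,
$$Q\ge\Gamma-\delta^2/\rho^2-\tilde O(\varepsilon),\qquad\text{where }\Gamma-1\ge2\sigma/3. \tag{9}$$
At $\delta=\delta_0$ this gives $Q-1\ge\frac12(\Gamma-1)$, so $\dot\delta>0$. Thus $\delta\ge\delta_0$ persists.

At the stop, $Q-1=-\beta/\delta\le\frac12(\Gamma-1)$. By (9), $\delta^2\ge\rho^2\sigma/4\ge\eta^{24}/4$. Hence $Q-1=-\beta/\delta=\tilde O(\varepsilon)$, and (5) gives $S=a+\tilde O(\varepsilon)$. So the arc is settled, with $\delta\ge\sqrt\varepsilon$.

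Since $\beta=\tilde O(\varepsilon)$, the condition on $\beta$ holds for $\delta_0=\sqrt\varepsilon$. The argument therefore repeats in each later early stage. ∎

### A.3 Proof of Lemma 3

Divide $U$, $A$ and $\rho$ by $\lambda_r$. This preserves the form of (5), and replaces $\varepsilon$ by $\varepsilon'=\varepsilon\lambda_r$ in (6). We start at a stop of level $1$, and the stages of interest have levels $(1-\sigma)^\nu$ with $\nu\in\{2,7\}$.

At the initial stop, Lemma 2(a) applies to the clock, the switch and the reference. Each has $\delta=\tilde O(\varepsilon)$ and $S+S^3=2a+\tilde O(\varepsilon)$, so
$$S=1-\tfrac12(1-a)+O\big((1-a)^2\big).$$

*The reference.* Consider the region $0.4\tau\le1-S\le0.6\tau$, $|\delta|\le\sigma$. On it, $Q\le1-\tau/2$ and $\dot S=4(1-S)-2\tau+O(\sigma)$. So the region is invariant, and it contains the initial point.

*The clock and the switch.* These have $a=(1-\sigma)^k$ with $k=1$ and $k=6$, respectively. Write $S=1-\xi\sigma$ and $\delta^2=\zeta\sigma$. For bounded $\xi$ and $\zeta$, (5) gives
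$$Q-1=(2\nu-2\xi-\zeta+o(1))\,\sigma,\qquad \dot\xi=2k+2\nu-4\xi-\zeta+o(1). \tag{10}$$
Initially $\xi=k/2+o(1)$ and $\zeta=o(1)$. The box $-5\le\xi\le6.6$, $\zeta\le25$ is invariant, because:

- at $\xi=-5$, we have $\dot\xi\ge1-o(1)$;
- at $\xi=6.6$, we have $\dot\xi\le-0.4+o(1)$;
- at $\zeta=25$, we have $Q-1\le-(1-o(1))\sigma$.

In this box,
$$Q-1\le25\sigma,\qquad\text{and}\qquad Q-1\ge\sigma/2\ \text{ if }\nu=7\text{ and }|\delta|\le\sqrt\sigma/2. \tag{11}$$

*The coupling.* Use index $1$ for the arc $p\to s$ and index $2$ for the arc $t\to s$. The only common neighbor of $p$ and $s$ is $t$. The common neighbors of $t$ and $s$ are $p$ and at most two probes, and the probes contribute $O(\varepsilon'\eta^{15})$ to (6). Hence
$$\beta_1=\varepsilon'\big(A_{st}U_{tp}-A_{pt}U_{ts}+o(\tau)\big),\qquad \beta_2=\varepsilon'\big(A_{sp}U_{pt}-A_{pt}U_{ps}+o(\tau)\big).$$

Here $A_{st}$ and $A_{sp}$ are $1+O(\sigma)$, and $A_{pt}=1-\tau$. Up to $O(\sigma)$, we have $2U_{ps}=1+\delta_1$ and $2U_{ts}=1+\delta_2$, while $2U_{tp}$ and $2U_{pt}$ lie in $[1-0.6\tau,1-0.4\tau]$. Since $|\delta_1|,|\delta_2|\le5\sqrt\sigma$, we obtain
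$$\beta_1=\tfrac{\varepsilon'}2(\chi_1-\delta_2),\qquad\beta_2=\tfrac{\varepsilon'}2(\chi_2-\delta_1), \tag{12}$$
with time-dependent $\chi_1,\chi_2\in[\tau/3,\tau]$. In particular, $|\beta_1|,|\beta_2|\le\varepsilon'$. By Lemma 2(a), the initial values of $\delta_1$ and $\delta_2$ are at least $\varepsilon'\tau/8$.

*Case (a): the clock settles first.* In the stage $\nu=2$, (10) shows that the region $\xi\ge2.5$, $|\delta_2|\le\sigma$ is invariant for the switch, which starts in it. By (12), $\beta_1>0$ throughout this stage. Lemma 2(b) shows that $p\to s$ is settled at its stop, so $\delta_1=\sqrt{(2+o(1))\sigma}$.

Since $\sqrt\sigma/2>\tau$, we have $\beta_2<0$ at this stop, and Lemma 2(a) gives $\delta_2<0$. In the stage $\nu=7$, (11) keeps $\delta_1\ge\sqrt\sigma/2$, so $\beta_2$ stays negative. Lemma 2(b), applied to $s\to t$, proves (a).

*Case (b): the switch commits before the clock can act.* There is a single stage, with $\nu=7$. Let $T=\frac2\sigma\ln\frac{32}{\sigma\tau}$. By (11) and Grönwall's inequality, on $[0,T]$ we have
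$$|\delta_1|\le\big(|\delta_1(0)|+\varepsilon'T\big)\Big(\frac{32}{\sigma\tau}\Big)^{50}=\tilde O(\varepsilon).$$
So $\beta_2>0$ on $[0,T]$, and there $\dot\delta_2\ge\sigma\delta_2/2$ as long as $\delta_2\le\sqrt\sigma/2$. By time $T$, therefore, $\delta_2$ has reached
$$\delta_0:=\frac{\varepsilon'\tau}8\cdot\frac{32}{\sigma\tau}=\frac{4\varepsilon'}\sigma .$$
At all times, $\frac12(\Gamma-1)\delta_0\ge4\varepsilon'/3>|\beta_2|$. Lemma 2(b), applied to $t\to s$, proves (b). ∎

### A.4 Proof of Lemma 4

By Lemma 1(b), both entries of a link are $O(\eta^{11})$. In early stages, (8) therefore gives $\dot U_{k\hat v}=A_{k\hat v}-U_{k\hat v}+O(\eta^{13})$. Since the run starts at $W^\circ$, we have $U_{k\hat v}=A_{k\hat v}+O(\eta^{13})$ throughout these stages.

The common neighbors of $v$ and $\hat v$ are the nodes wired to $v$. By (6), the bias of $v\to\hat v$ is
$$\varepsilon\sum_kA_{k\hat v}\,(U_{kv}-A_{kv})+O(\varepsilon\eta^{14}).$$
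For a right node, the claim follows from $A_{k\hat v}=c_{vk}\eta^{11}$, $A_{kv}=(1-o(1))\eta$ and (4). For a left node, both the direction of the check and the signs of the links change, so the formula is the same. ∎

### A.5 Proof of Lemma 5

Put $b=\eta^{J+2}/4$ and $w=\eta^{J+1}$, and write
$$(U_{12},U_{21},U_{23},U_{32},U_{13},U_{31})=(x,y,u,v,\varepsilon p,\varepsilon q).$$
By Lemma 1(b), the sentinel evolves on its own. We have $\Sigma_{22}=1+\varepsilon^2b^2$ and $\Sigma_{33}=1+\varepsilon^2w^2\Sigma_{22}$. With $\Lambda_{ij}=(U_{ji}^2+\varepsilon^{-2}R_{ij})/m\ge0$, the flow is exactly

$$\begin{aligned}
\dot x&=b-x-\varepsilon^2bwv-\Lambda_{12}x,&\dot y&=b-\Sigma_{22}y-\varepsilon^2w\Sigma_{22}q-\Lambda_{21}y,\\
\dot u&=\Sigma_{22}(w-u)-\varepsilon^2bp-\Lambda_{23}u,&\dot v&=w\Sigma_{22}-\Sigma_{33}v-\varepsilon^2bwx-\Lambda_{32}v,\\
\dot p&=bw-p-bu-\Lambda_{13}p,&\dot q&=bw-\Sigma_{33}q-w\Sigma_{22}y-\Lambda_{31}q.
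\end{aligned}$$

Lemma 1(b) gives $0\le x,y\le b+O(\varepsilon)$ and $0\le u,v\le w+O(\varepsilon)$. Since $p=q=0$ at $W^\circ$, the last two equations give $|p|,|q|\le1.1\,bw$ at all times.

In early stages, the terms $R_{ij}$ contribute $\tilde O(\varepsilon^4)$ to the two biases, as in A.1. Thus
$$\beta_{12}=\varepsilon^2\big(wq-bwv+o(bw^2)\big),\qquad\beta_{23}=\varepsilon^2\big(w^2v+o(w^3)\big). \tag{13}$$
Also $\Lambda_{13},\Lambda_{31}=\tilde O(\varepsilon^2)$, so at early stops
$$p=b(w-u)+\tilde O(\varepsilon^2),\qquad q=w(b-y)+\tilde O(\varepsilon^2). \tag{14}$$

At a stop of level at least $\eta^J=w/\eta$, both edges have $Q=o(1)$. Moreover $x,y=(1+o(1))b$, $u,v=(1+o(1))w$ and $p,q=o(bw)$. From (13) and $\delta=\beta/(1-Q)$, we get
$$x-y=-(1+o(1))\,\varepsilon^2bw^2,\qquad u-v=(1+o(1))\,\varepsilon^2w^3. \tag{15}$$

(a) In the stage of level $\eta^{J+2}=\eta w$, the edge $2\to3$ has $\Gamma=\eta^{-2/3}$ and $\beta_{23}=O(\varepsilon^2w^3)$. By (15) and Lemma 2(b), it is settled at this stop and the next. In particular $v=o(w)$ at this stop.

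Here $\rho=4b$, so Lemma 2(a) gives $x-y=\tilde O(\varepsilon)$. Hence $y+y^3/(4b^2)=b+\tilde O(\varepsilon)$, which forces $y\le0.9b$. By (13), (14) and Lemma 2(a),
$$x-y\ge\beta_{12}\ge(0.1-o(1))\,\varepsilon^2bw^2 .$$
In the next stage, the edge $1\to2$ has $\Gamma=(4\eta)^{-2/3}$ and $\beta_{12}=O(\varepsilon^2bw^2)$. By Lemma 2(b), it is settled as well.

(b) Some stop of level at least $\eta^J$, possibly $W^\circ$, is followed only by stages with $m\le4\eta^2b^2$. These stages need not be early. Define
$$\omega=\varepsilon^2b^2w^2,\qquad D=y^2-x^2,\qquad\Psi=D+\varepsilon^2(q^2-p^2).$$
By (15), $\Psi=(2+o(1))\omega$ at that stop.

Every closed walk enters node $1$ as often as it leaves it, so $\sum_kW_{k1}\partial_{k1}h=\sum_kW_{1k}\partial_{1k}h$. The penalty therefore cancels in $\dot\Psi$, and for every $\mu$,
$$\tfrac12\dot\Psi=y(b-y)-x(b-x)+O(\omega)=D\Big(\frac b{x+y}-1\Big)+O(\omega). \tag{16}$$

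While $\Psi\ge3\omega/2$, the bounds on $p$ and $q$ give $\omega/4\le D\le2\Psi$. Then (16) gives $\dot\Psi\ge-O(\Psi)$. Also $y>x$, so whenever $x\ge\sqrt\eta\,b$,
$$\dot x\le b-x^3/m\le-b/(5\sqrt\eta).$$
Within time $O(\sqrt\eta)$, the flow thus enters the region
$$\Psi\ge3\omega/2,\qquad x\le\sqrt\eta\,b .$$

This region is invariant in all remaining stages. On the face $x=\sqrt\eta\,b$, we have just seen that $\dot x<0$. On the face $\Psi=3\omega/2$, we have $y\le x+\sqrt{3\omega}$, so $x+y\le3\sqrt\eta\,b$. There (16) gives
$$\tfrac12\dot\Psi\ge\frac\omega4\Big(\frac1{3\sqrt\eta}-1\Big)-O(\omega)>0 .$$
Hence $y^2\ge D\ge\omega/4$ forever, and $1\to2$ is reversed. ∎

### A.6 Proof of Lemma 6

Let $m_*\le4\eta^2a^2$ be the value of $m$ at the given stop, and let $\bar e$ denote the reverse of $e$. Put $F_e=U_e^2-\sum_{z\in Z}U_z^2$. Within the box of Lemma 1(b), consider the region
$$F_e\ge A_e^2/4,\qquad U_{\bar e}\le8m_*/A_e\qquad\text{for all }e\in E .$$
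In this region $U_e\ge A_e/2$, so it suffices to show that the region contains the stop and is invariant.

Under the second family of inequalities, each $z\in Z$ satisfies $|U_z|(|A_z|+|U_z|)=O(\eta^2a^2)$, and this quantity is $O(\varepsilon^2)$ if $A_z=0$. Only $O(d)$ arcs have $A_z\ne0$. Hence
$$\sum_{z\in Z}|U_z|\,(|A_z|+|U_z|)=o(a^2). \tag{17}$$
The arcs of $E$ are settled, so the stop lies in the region.

On the face $U_{\bar e}=8m_*/A_e$, equation (8) and $m\le m_*$ give $\dot U_{\bar e}\le A_e-2A_e+O(\varepsilon)<0$.

On the face $F_e=A_e^2/4$, (17) gives $U_e=(\frac12+o(1))A_e$. A closed walk decomposes into simple cycles, so it uses arcs of $Z$ at least as often as it uses $e$. Therefore
$$W_e\,\partial_eh\le\sum_{z\in Z}W_z\,\partial_zh,$$
and the penalty contributes a non-negative amount to $\dot F_e$. By (8) and (17),
$$\tfrac12\dot F_e\ge U_e(A_e-U_e)-o(a^2)-\tilde O(\varepsilon)>0 .$$
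The region is therefore invariant. ∎

### A.7 Proof of Lemma 7

The iterates are bounded by Lemma 1(b). Pass to a subsequence with limit $\bar W$; we must show that $\bar W=W_*$. By stationarity, $h\le\langle W,\nabla h\rangle=-\mu_k\langle W,\nabla f\rangle\to0$. So $\bar W$ is acyclic.

Every simple cycle $\mathcal C$ therefore has an arc $e$ with $W_e\to0$. Since $\Pi(\mathcal C)$ has a positive coefficient in $h$, it is at most a constant times $W_e\partial_eh=-\mu_kW_e\partial_ef$. Thus $\Pi(\mathcal C)/\mu_k\to0$.

Suppose that $\bar W$ has a directed path $P'$ from $i$ to $j$, and let $P$ be any simple path of arcs from $j$ to $i$. The closed walk formed by $P$ and $P'$ decomposes into simple cycles, so $\Pi(P)\Pi(P')/\mu_k\to0$. As $\Pi(P')$ has a positive limit, $\Pi(P)/\mu_k\to0$.

Every walk from $j$ to $i$ is a simple path with closed walks attached at its nodes. In the box of Lemma 1(b), the closed walks at any node have total weight at most $2$, counting the empty walk. Hence $(W_{ji}^2+R_{ij})/\mu_k\to0$. By (3) and stationarity, $\partial_{ij}f(\bar W)=0$.

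Fix $j$, and let $V$ be the set of its ancestors in $\bar W$. The $j$-th column of $\bar W$ is supported on $V$. By the previous paragraph, it solves the normal equations for regressing $X_j$ on $X_V$.

Since $\bar W$ is acyclic and contains the backbone, $V$ contains every true parent of $j$ and no true descendant of $j$. So $N_j$ is uncorrelated with $X_V$, and the $j$-th column of $W_*$ solves the same equations. Their solution is unique because $\Sigma$ is positive definite. Thus $\bar W=W_*$. ∎
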